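\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{hypothesis}{Hypothesis}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Imag}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Fixation probabilities for the Moran process in two-strategy games: uniform asymptotics with exponentially small error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Souza, Ferreira and Neves (arXiv:1805.00117) found the leading behavior of the fixation probability for the Moran process in a two-player game when the population size $N$ grows, the initial frequency and the intensity of selection $w$ being fixed. They deduced that some evolutionary scenarios disappear for large $N$. We strengthen both results. For every two-strategy game with positive pay-offs and any number of players, we construct an integral formula with relative error $O(we^{-N/C})$, uniformly in $w\in[0,1]$ and in the initial state. The constants depend only on the game, and no genericity is assumed. We then prove that, for two-player games whose pay-offs differ by a factor of at most $\kappa$, the sizes $N\ge N_0(\kappa)$ at which a single mutant fixes with probability larger than $1/N$ form an interval. If $\kappa$ is close enough to 1, the optimal value is $N_0=3$. For three-player games no such $N_0$ exists.
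\end{abstract}

\section{Introduction}
\label{secintro}
In the Moran process \cite{moran}, a population of $N$ individuals of types A and B is renewed one individual at a time until a single type remains. Since the work of \cite{nowaknature} and \cite{taylor} it has been the standard model for evolutionary games in finite populations. Its basic quantity is the probability $\pi_i$ that A takes over when it starts with $i$ individuals. In \cite{taylor}, two-player games are divided into eight evolutionary scenarios. The criteria are whether a single mutant of each type is fitter than the residents, and whether the single-mutant fixation probabilities $\rho_A$ and $\rho_B$ exceed the neutral value $1/N$.

The exact formula for $\pi_i$ is a quotient of sums of products, from which the dependence on $N$ is hard to read. Large population approximations were derived in \cite{AntalScheuring} and, by a WKB calculation, in \cite{MobiliaAssaf}. Souza, Ferreira and Neves \cite{SFN} gave a rigorous treatment for a fixed intensity of selection $w$. Their main result, Theorem 4 of \cite{SFN}, determines $\pi_{Nx}$ in a coordination game up to a factor $1+o(1)$. The frequency $x$ must be a fixed rational number different from the unstable equilibrium $x^*$, at which the formula has a pole. For the other generic two-player games they find the limit of $\pi_{Nx}$. It follows that three of the eight scenarios generically disappear once $N$ exceeds some value depending on the game and on $w$.

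Other rigorous results concern small $w$. Chalub and Souza \cite{CS2016} approximate $\pi_i$ by a quotient of two integrals, with relative errors bounded by powers of $N$. As observed in \cite{SFN}, their hypotheses do not cover fixed $w$. In \cite{CS2025} they treat any number of players, for $w$ a negative power of $N$ and nondegenerate equilibria. Sample and Allen \cite{SampleAllen} compute the two iterated limits $N\to\infty$ and $w\to0$ for $\rho_A$ and show that their order matters.

Our first result, Theorem \ref{theomain}, is one formula for all these regimes. For any fixed game with positive pay-offs, its relative error is $O(we^{-N/C})$, uniformly in $i$ and $w$. The game may have any number of players and degenerate equilibria. For two-player games with an interior equilibrium we extract a closed form with relative error $O(w/N)$. It is valid at $x^*$ and at the boundaries, and it contains Theorem 4 of \cite{SFN}, with a correction to the prefactor.

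Our second result concerns the way in which the scenarios disappear. In examples in \cite{nowaknature} and \cite{taylor}, the inequality $\rho_A>1/N$ holds in a single window of population sizes. We know of no general proof of this pattern, and Pires and Broom \cite{PiresBroom} found at least eight shapes for $\rho_A$ as a function of $N$. Theorem \ref{theowindow} proves the pattern for two-player games and $N\ge N_0$, where $N_0$ depends only on a bound for the ratios of the pay-offs. This goes beyond a statement about the limit, because the ends of the window are unbounded within such a class of games. When the ratios are close enough to 1, we can take $N_0=3$. The pattern may fail if $N=2$ is included, and for three players it may fail at arbitrarily large $N$.

Several of our tools are borrowed. Diffusions adjusted to have the correct potential for a birth and death chain are discussed in \cite{Hanggi} and \cite{Doering}. We adjust the drift to all orders and truncate the resulting series by Cauchy estimates on shrinking domains. This is the method used in averaging \cite{Neishtadt} and in the backward error analysis of numerical schemes \cite{BG}. The closed form uses Bleistein's integration by parts \cite{Bleistein} and has the shape of the Lugannani--Rice formula \cite{LR}.

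Section \ref{secbackground} fixes the model. The uniform formula is proved in Section \ref{secasymptotics} and put in closed form in Section \ref{seccoord}. Section \ref{secwindow} is about the scenarios, and Section \ref{secconc} lists what remains open. The longer estimates are in Appendix \ref{appproofs}.

Throughout, $n=N-1$, and $\langle y_j\rangle=N^{-1}\sum_{j=0}^{n}y_j$. We write $\Omega_\delta$ for the set of complex numbers at distance less than $\delta$ from $[0,1]$. Logarithms of complex numbers are principal values. An interval of integers may be empty or unbounded.

\section{Background on the Moran process and notation}
\label{secbackground}
Let $f_k$ and $g_k$ be the fitnesses of A and B when there are $k$ individuals of type A, and let $r_k=f_k/g_k$. At each step a parent is drawn with probability proportional to fitness, and its offspring replaces a uniformly drawn individual. It is classical, see \cite{taylor}, that
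\begin{equation}\label{exact}
\pi_i=\frac{\sum_{j=0}^{i-1}t_j}{\sum_{j=0}^{N-1}t_j}\;,\qquad t_0=1,\quad t_j=\prod_{k=1}^jr_k^{-1}\;.
\end{equation}
We put $\rho_A=\pi_1$ and $\rho_B=1-\pi_{N-1}$. The \textit{evolutionary scenario} is the list of the signs of $r_1-1$, $r_{N-1}-1$, $\rho_A-1/N$ and $\rho_B-1/N$. In the arrow notation of \cite{taylor}, for instance, $B\stackrel{\leftarrow\rightarrow}{\Rightarrow\Rightarrow}A$ stands for $r_1<1<r_{N-1}$ and $\rho_B<1/N<\rho_A$.

A two-player game has positive pay-offs $\hat a,\hat b,\hat c,\hat d$. Given $w\in[0,1]$, the \textit{effective pay-offs} are $a=1-w+w\hat a$, and likewise $b,c,d$. Then
\begin{equation}\label{fitness}
f_k=\frac{a(k-1)+b(N-k)}{n}\;,\qquad g_k=\frac{ck+d(n-k)}{n}\;.
\end{equation}
A game with $D\le N$ players \cite{GokhaleTraulsen} has effective pay-offs $\alpha_l$ for A and $\beta_l$ for B, formed in the same way, where $l$ counts the co-players of type A. In this case $f_k=\alpha[k-1]$ and $g_k=\beta[k]$, with
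\begin{equation}\label{sampling}
\alpha[j]=\sum_{l=0}^{D-1}\alpha_l\binom jl\binom{n-j}{D-1-l}\Big/\binom n{D-1}\;.
\end{equation}
The \textit{spread} of a game is the ratio of its largest to its smallest effective pay-off. It is largest at $w=1$ and tends to 1 as $w\to0$.

The main theorem uses only the following property, in which $0<\delta\le1\le M$.
\begin{hypothesis}\label{hyp}
There is a function $U(x,h)$, holomorphic for $x\in\Omega_\delta$, $|h|<\delta$ and real for real arguments, such that $\lambda\equiv\sup|U|\le M$ and
\[\log r_k^{-1}=U(k/N,1/N)\qquad\text{for } N>1/\delta,\ 1\le k\le N-1\;.\]
\end{hypothesis}
Every game with positive pay-offs satisfies Hypothesis \ref{hyp}, with $\delta$ and $M$ independent of $w$ and with $\lambda=O(w)$. Indeed, the weights in (\ref{sampling}) are rational in $x=k/N$ and $h=1/N$, with denominator $\prod_{l=1}^{D-1}(1-lh)$, and they are binomial probabilities at $h=0$. For small $\delta$, both fitnesses are therefore holomorphic, with real parts bounded below by a positive constant, and their difference is $O(w)$.

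We shall write
\begin{equation}\label{defLJ}
u(x)=U(x,0),\quad R=e^{-u},\quad L(x)=\int_0^xu(y)\,dy,\quad J(x)=\int_0^x\partial_hU(y,0)\,dy\;.
\end{equation}
The functions $R$ and $L$ are those of \cite{SFN}. For two players, let $f(x)=ax+b(1-x)$ and $g(x)=cx+d(1-x)$. Then
\begin{equation}\label{Utwo}
U(x,h)=\log\frac{g(x)-dh}{f(x)-ah}\;,\qquad R=\frac fg\;,\qquad J'=\frac af-\frac dg\;.
\end{equation}

\section{Large population asymptotics: the uniform formula}
\label{secasymptotics}
We look for a smooth density whose \textit{integral over the cell} $[j/N,(j+1)/N]$ is proportional to $t_j$. The sums in (\ref{exact}) then become integrals with no further error.

For a function $V$, let $P(x)=\int_0^xV$ and $I_j=\int_{j/N}^{(j+1)/N}e^{NP(x)}dx$. With $h=1/N$, a change of variables gives
\begin{equation}\label{cellratio}
I_k/I_{k-1}=\exp F_h[V](k/N)\;,
\end{equation}
where
\[
F_h[V](x)=\log\int_0^1e^{\int_0^yV(x+\xi h)\,d\xi}\,dy-\log\int_{-1}^0e^{\int_0^yV(x+\xi h)\,d\xi}\,dy\;.
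\]
We thus want to solve $F_h[V]=U(\cdot,h)$, allowing $V$ to depend on $h$.

Since $\int_0^1e^{yv}dy=e^v\int_{-1}^0e^{yv}dy$, the operator $F_0$ is the identity. Suppose that $V$ and $Z$ are holomorphic near $(x,0)$ and $|\Imag V(x,0)|<1$. Then $\partial_\mu F_h[V+\mu Z]=Z+O(h)$ for small $\mu$, and so
\begin{equation}\label{triangular}
F_h[V+h^kZ]=F_h[V]+h^kZ+O(h^{k+1})\qquad(k\ge1)\;.
\end{equation}
Define functions $V_k(x)$, independent of $N$, and partial sums $W_m=\sum_{k=0}^mh^kV_k$ by
\begin{equation}\label{defVk}
V_0=u\;,\qquad V_k=\text{the coefficient of $h^k$ in }U-F_h[W_{k-1}]\;.
\end{equation}
By (\ref{triangular}) and induction, $F_h[W_m]=U+O(h^{m+1})$. Our approximation to the fixation probability is
\begin{equation}\label{defPhi}
\Phi_{N,m}(x)=\frac{\int_0^xe^{NP_{N,m}(y)}\,dy}{\int_0^1e^{NP_{N,m}(y)}\,dy}\;,\qquad P_{N,m}(x)=\sum_{k=0}^mN^{-k}\int_0^xV_k(y)\,dy\;.
\end{equation}

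Let us compute the case $m=1$. Put $\theta(v)=(v/2)/\sinh(v/2)$. Under the density proportional to $e^{yv}$ on $[0,1]$, the mean of $y^2-(y-1)^2$ is $-2\theta'(v)/\theta(v)$. Hence $F_h[u]=u-h(\log\theta(u))'+O(h^2)$ and $V_1=(J+\log\theta(u))'$, so that
\begin{equation}\label{firstorder}
\Phi_{N,1}(x)=\frac{\int_0^x\theta(u)\,e^{J+NL}\,dy}{\int_0^1\theta(u)\,e^{J+NL}\,dy}\;.
\end{equation}
The factor $\theta$ is the usual correction for a sum over a lattice.

The next lemma controls the dependence on $m$. It is proved in \ref{prooflemma}. We allow complex values of $U$, which will be needed for Section \ref{secwindow}.
\begin{lemma}\label{lemmaseries}
Let $U$ be holomorphic for $x\in\Omega_\delta$, $|h|<\delta$, with $|U|\le\lambda\le M$ and $|\Imag U|\le1/2$. There is $C_1=C_1(\delta,M)>1/\delta$ such that, for all $m\ge1$, we have $|V_m|\le2\lambda(C_1m)^m$ on $\Omega_{\delta/2}$ and
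\[|F_h[W_m](x)-U(x,h)|\le\lambda(C_1mh)^{m+1}\qquad\text{for }x\in[0,1],\ 0<h\le\frac1{C_1m}\;.\]
\end{lemma}

\begin{theorem}\label{theomain}
Assume Hypothesis \ref{hyp}. There is $C=C(\delta,M)$ such that, for all $m\ge1$, all $N\ge Cm$ and all $0\le i<j\le N$,
\begin{equation}\label{mainbound}
\left|\log\frac{\pi_j-\pi_i}{\Phi_{N,m}(j/N)-\Phi_{N,m}(i/N)}\right|\le\lambda\left(\frac{Cm}N\right)^m.
\end{equation}
In particular, fix a game with positive pay-offs and take $N\ge eC$ and $m=\lfloor N/(eC)\rfloor$. Then, uniformly in $w\in[0,1]$ and $1\le i\le N-1$,
\[\pi_i=\Phi_{N,m}(i/N)\left(1+O(we^{-N/(eC)})\right),\]
and the same relation holds between $1-\pi_i$ and $1-\Phi_{N,m}(i/N)$.
\end{theorem}
\textbf{Proof}
For $x\in\Omega_{\delta/2}$ and $|h|<\delta/2$, both partial derivatives of $U$ are bounded by $2M/\delta$. As $U$ is real for real arguments, $|\Imag U|\le1/2$ once $\delta$ is replaced by $\delta/(8M)$. So Lemma \ref{lemmaseries} applies.

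Take $V=W_m$ and multiply (\ref{cellratio}) over $k=1,\dots,j$. For $N\ge C_1m$ and $0\le j<N$ this gives
\begin{equation}\label{cells}
I_j=I_0\,t_j\,e^{E_j}\;,\qquad|E_j|\le\lambda C_1m\left(\frac{C_1m}N\right)^m.
\end{equation}
All $I_j$ and $t_j$ are positive. Hence the same bound holds for $|\log(\sum I_j/\sum I_0t_j)|$, over any nonempty set of indices. We apply this to the indices $i,\dots,j-1$ and to $0,\dots,N-1$. The left side of (\ref{mainbound}) is then at most twice the bound in (\ref{cells}). Since $2C_1m\le(2C_1)^m$, we may take $C=2C_1^2$.

For the stated choice of $m$, the right side of (\ref{mainbound}) is at most $\lambda e^{-m}$, and $\lambda=O(w)$. $\blacksquare$

The series has to be truncated in general. Take $a=b=d=1$ and $c=2$, so that $t_n=(2n)!/(n!\,n^n)$. Suppose that $\sum h^kV_k$ converged uniformly on a complex neighborhood of $[0,1]$ for some $h\ne0$. Its sum would solve $F_h[V]=U$ for small $h$, and $\log t_n=\log(I_n/I_0)$ would be a convergent Laurent series in $1/n$. But by Stirling's series the coefficient of $n^{1-2k}$ is $(2^{1-2k}-1)B_{2k}/(2k(2k-1))$, and the Bernoulli numbers $B_{2k}$ grow factorially.

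\section{The coordination and coexistence cases}
\label{seccoord}
Fix a two-player game with $(\hat a-\hat c)(\hat d-\hat b)>0$. For $w>0$, the function $u$ has a single zero $x^*\in(0,1)$, which does not depend on $w$. Let $s=-1$ in the coordination case $\hat a>\hat c$, and $s=1$ in the coexistence case $\hat a<\hat c$. Define
\[\zeta(x)=\operatorname{sgn}(x-x^*)\sqrt{2|L(x)-L(x^*)|}\;,\qquad\omega=\zeta'(x^*)=\sqrt{|R'(x^*)|}\;,\]
\[\mathcal B(x)=\omega\,e^{J(x)-J(x^*)}\frac{\sqrt{R(x)}}{1-R(x)}-\frac s{\zeta(x)}\;.\]
The two poles of $\mathcal B$ at $x^*$ cancel, as the proof below shows. Finally, let
\begin{equation}\label{defPsi}
\Psi_N(x)=\int_0^{\zeta(x)}e^{sNy^2/2}\,dy+\frac{\mathcal B(x)}N\,e^{sN\zeta(x)^2/2}\;.
\end{equation}

\begin{theorem}\label{theoclosed}
For such a game there is $C$ such that, uniformly in $w\in(0,1]$, $N\ge C$ and $0\le i<j\le N$,
\[\pi_j-\pi_i=\frac{\Psi_N(j/N)-\Psi_N(i/N)}{\Psi_N(1)-\Psi_N(0)}\left(1+O\left(\frac wN\right)\right).\]
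\end{theorem}
\textbf{Proof}
Put $\mathcal A=\theta(u)e^{J-J(x^*)}$. From $u=s\zeta\zeta'$ and $2\sinh(u/2)=(1-R)/\sqrt R$ we get $\mathcal B=(\omega\mathcal A-\zeta')/u$. Differentiating (\ref{defPsi}),
\begin{equation}\label{Psiprime}
\Psi_N'=\omega\mathcal A\,e^{N(L-L(x^*))}\left(1+\frac{\mathcal B'}{N\omega\mathcal A}\right).
\end{equation}

Call a function \textit{regular} if it is positive and analytic in $(x,w)$ on the closed square $[0,1]^2$, and equals $1+w\ell(x)+O(w^2)$ with $\ell$ affine. Let $\gamma=\hat b+\hat c-\hat a-\hat d$. Then $g-f=w\gamma(x-x^*)$, and so
\[u=w\gamma(x-x^*)G_1\;,\qquad L-L(x^*)=\tfrac12w\gamma(x-x^*)^2G_2\;,\]
where
\[G_1=\int_0^1\frac{d\mu}{f+\mu(g-f)}\;,\qquad G_2(x)=2\int_0^1\mu\,G_1(x^*+\mu(x-x^*))\,d\mu\]
are regular. Thus $\zeta=\sqrt{w|\gamma|G_2}\,(x-x^*)$, and $\zeta'/\omega$ is regular.

By (\ref{Utwo}), $\mathcal A$ is positive and analytic on the square. It equals 1 at $w=0$, and its coefficient of $w$ is a polynomial in $x$ of degree at most 2. Both $\mathcal A$ and $\zeta'/\omega$ equal 1 at $x^*$, so their difference is divisible by $w(x-x^*)$. It follows that $\mathcal B/\omega$ is analytic on the square, and affine in $x$ at $w=0$. Therefore $\mathcal B'/(\omega\mathcal A)$ is a constant plus $O(w)$.

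By (\ref{Psiprime}), for $N\ge C$ the function $\Psi_N'$ is a constant multiple of the integrand in (\ref{firstorder}), up to a factor $1+O(w/N)$. We integrate and apply Theorem \ref{theomain} with $m=1$. $\blacksquare$

To compare with \cite{SFN}, we now fix $w$. Let $\mathcal N$ be the standard normal distribution function, and in the coordination case put
\[\Theta_N(x)=\frac1{1-R(x)}\sqrt{\frac{R(x)R'(x^*)}{2\pi N}}\;e^{J(x)-J(x^*)+N(L(x)-L(x^*))}\;.\]

\begin{corollary}\label{corcoord}
Fix a coordination game, $w\in(0,1]$ and $\eta>0$. As $N\to\infty$, uniformly in $x=i/N$,
\begin{align*}
\pi_i&=(\Theta_N(x)-\Theta_N(0))(1+O(1/N))&&\text{if }0<x\le x^*-\eta\;,\\
1-\pi_i&=(\Theta_N(1)-\Theta_N(x))(1+O(1/N))&&\text{if }x^*+\eta\le x<1\;,\\
\pi_i&=\mathcal N(\sqrt N\,\zeta(x))+O(N^{-1/2})&&\text{if }0\le x\le1\;.
\end{align*}
\end{corollary}
\textbf{Proof}
Away from $x^*$, the expansion of the Gaussian tail gives
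\[\sqrt{N/2\pi}\;\Psi_N(x)=\tfrac12\operatorname{sgn}(x-x^*)+\Theta_N(x)(1+O(1/N))\;.\]
In particular, $\sqrt{N/2\pi}\,(\Psi_N(1)-\Psi_N(0))$ is exponentially close to 1. Since $(\log|\Theta_N|)'=Nu+O(1)$ away from $x^*$, the ratios $\Theta_N(x)/\Theta_N(0)$ in the first line and $\Theta_N(x)/\Theta_N(1)$ in the second stay above a constant larger than 1. So the subtractions preserve the relative error, and Theorem \ref{theoclosed} gives these two lines. The third follows because $\mathcal B$ is bounded. $\blacksquare$

For fixed $x$, and for $i=1$ and $i=N-1$, this is Theorem 4 of \cite{SFN} with a rate. There is one difference. The version of \cite{SFN} dated April 30, 2018 has $w\int_0^x(\hat a/f-\hat d/g)$ where we have $J(x)$, and it carries the opposite sign in the formula for $\rho_A$. The two functions agree at $w=1$, but differ by $(1-w)\int_0^x(1/f-1/g)$ in general. Frequency independent fitnesses provide a check: there $r_k=R$ exactly, so this term must vanish, as $J$ does.

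\section{The evolutionary scenarios as the population grows}
\label{secwindow}
For a given game and a given $w$, let $\mathcal W_A$ be the set of population sizes for which $\rho_A>1/N$, and define $\mathcal W_B$ likewise.

\begin{theorem}\label{theowindow}
\begin{itemize}
\item[(i)] For every $\kappa>1$ there is $N_0(\kappa)$ such that, for every two-player game of spread at most $\kappa$, the sets $\mathcal W_A\cap[N_0,\infty)$ and $\mathcal W_B\cap[N_0,\infty)$ are intervals of integers.
\item[(ii)] There is $\kappa_0>1$ for which (i) holds with $N_0=3$.
\end{itemize}
\end{theorem}
By (\ref{fitness}), $r_1-1$ and $r_{N-1}-1$ have the signs of affine functions of $N$. So, as $N$ runs from $N_0$ to infinity, the four inequalities $r_1>1$, $r_{N-1}>1$, $\rho_A>1/N$ and $\rho_B>1/N$ switch at most six times in total.

We prepare the proof. By symmetry it suffices to consider $\mathcal W_A$. Dividing the effective pay-offs by $b$ does not change the process, so we write
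\[a=1+\sigma,\qquad b=1,\qquad c=a+\eps_1,\qquad d=1+\eps_2\;,\]
with $a,c,d\in[1/\kappa,\kappa]$. Let $p=(\sigma,\eps_1,\eps_2)$ and $|\eps|=\max(|\eps_1|,|\eps_2|)$, and put
\[H_N=-\log(N\rho_A)=\log\langle t_j\rangle\;,\qquad\Delta_N=H_{N+1}-2H_N+H_{N-1}\;.\]
Then $\mathcal W_A=\{N:H_N<0\}$. We need three elementary facts about $H_N$.

First, if $\eps=0$, the product $t_j$ telescopes to $1+\sigma j/n$, and $H_N=\log(1+\sigma/2)$ for all $N$. A nonzero $\eps$ changes each $\log g_k$ by at most $\kappa|\eps|$, and hence changes $H_N$ by at most $\kappa N|\eps|$. As $|\log(1+\sigma/2)|\ge|\sigma|/(2\kappa)$,
\begin{equation}\label{signrule}
\operatorname{sgn}H_N=\operatorname{sgn}\sigma\qquad\text{whenever }|\sigma|>2\kappa^2N|\eps|\;.
\end{equation}

Second, $g_k-f_k=(\sigma+\eps_1k+\eps_2(n-k))/n$, and $r_k$ occurs in $N-k$ of the products $t_j$. Summing over $k$ gives, for fixed $N$, the weak selection expansion of \cite{nowaknature}:
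\begin{equation}\label{linear}
H_N=\frac\sigma2+\frac{N+1}6\,\eps_1+\frac{N-2}3\,\eps_2+O(|p|^2)\;.
\end{equation}
The linear part is affine in $N$. So $\Delta_N$ and its differential vanish at $p=0$.

Third, the linear part is zero for all $N$ exactly on the line $p=\tau(2,-2,1)$. There $f_k=1+2\tau(k-1)/n$ and $g_k=1+\tau(n-k)/n$. Hence $\log t_j=\tau z_j-\tau^2v_j/2+O(\tau^3)$, with
\[z_j=\frac{j(2n+1-3j)}{2n}\;,\qquad v_j=\sum_{k=1}^j\frac{(n-k)^2-4(k-1)^2}{n^2}\;.\]
The formulas for sums of powers yield
\begin{equation}\label{moments}
\langle z_j\rangle=0,\quad\langle z_j^2\rangle=\frac{(n-1)(n+2)(2n+1)}{60n},\quad\langle v_j\rangle=-\frac{(n-1)(n+2)}{12n}\;.
\end{equation}
On this line we thus have $H_N=\frac{\tau^2}{60}(n^2+4n+1-6/n)+O(\tau^3)$, and
\begin{equation}\label{quadratic}
\Delta_N=\frac{\tau^2}{30}\left(1-\frac6{N(N-1)(N-2)}\right)+O(\tau^3)\;.
\end{equation}

The main step is that $H_N$ is convex wherever (\ref{signrule}) gives no information. Its proof, in \ref{proofconvex}, uses the construction of Section \ref{secasymptotics} with $m=3$.
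\begin{proposition}\label{propconvex}
For every $\kappa>1$ there is $N_0\ge4$ such that, for every two-player game of spread at most $\kappa$, we have $\Delta_N>0$ whenever $N\ge N_0$, $\eps\ne0$ and $|\sigma|\le2\kappa^2N|\eps|$.
\end{proposition}

\noindent\textbf{Proof of Theorem \ref{theowindow}}
If $\eps=0$, then $H_N$ is constant. So assume $\eps\ne0$.

(i) Take $N_0$ from Proposition \ref{propconvex}. Let $N_1$ be the least integer $N\ge N_0$ with $|\sigma|\le2\kappa^2N|\eps|$. Then $H_N$ is convex for $N\ge N_1-1$, so it is negative on an interval of that range. This suffices if $N_1=N_0$. Otherwise, by (\ref{signrule}), $H_N$ has a constant nonzero sign on $[N_0,N_1-1]$. If the sign is positive, nothing is added to the interval. If it is negative, the interval contains $N_1-1$ and extends down to $N_0$.

(ii) Let $N_0$ be as in (i) for $\kappa=2$. Suppose that there are games $p_l\to0$ for which $\mathcal W_A\cap[3,\infty)$ is not an interval. We may assume that $p_l/|p_l|$ converges to a vector $v$.

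For these games $H_N$ cannot have a constant nonzero sign on $[3,N_0]$, since the argument just given would then produce an interval. By (\ref{signrule}), $|\sigma|\le2\kappa^2N_0|\eps|$. So $H_N$ is convex for $N\ge N_0-1$. By (\ref{linear}), $H_N/|p_l|$ converges on $[3,N_0]$ to an affine function of $N$, which cannot be a nonzero constant.

If this function is not constant, then $H_N$ is strictly monotone on $[3,N_0]$ for large $l$. Its successive differences on $[3,\infty)$ then change sign at most once, from negative to positive.

If the function is zero, then $v$ is parallel to $(2,-2,1)$. Now $\Delta_N(p_l)/|p_l|^2$ converges to the quadratic Taylor term of $\Delta_N$ evaluated at $v$. By (\ref{quadratic}), this is positive for $4\le N\le N_0$. So $H_N$ is convex on $[3,\infty)$ for large $l$.

In both cases $\{N\ge3:H_N<0\}$ is an interval, a contradiction. $\blacksquare$

Theorem \ref{theowindow} lets us locate the population size at which Corollary 1 of \cite{SFN} starts to apply. Put $L_0(x)=(\hat d-\hat b)x-(\hat a-\hat b-\hat c+\hat d)x^2/2$. The role of the product $Nw$ in the next statement is known from the diffusion approximation \cite{TPI}, \cite{CS2016}. What we add is that the discrete process makes the transition only once.

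\begin{corollary}\label{corthreshold}
Fix a coordination game with $x^*<1/3$, and let $\tau^*$ be the unique positive root of $\int_0^1e^{\tau L_0(x)}dx=1$. There is $N_1$ such that, for all small $w>0$, the sizes $N\ge N_1$ with scenario $B\stackrel{\leftarrow\rightarrow}{\Rightarrow\Rightarrow}A$ are exactly $N_1,\dots,N_{\max}$, where
\[N_{\max}=\tau^*/w+O(1)\qquad\text{as }w\to0\;.\]
\end{corollary}
\textbf{Proof}
The function $G(\tau)=\log\int_0^1e^{\tau L_0}$ is strictly convex, vanishes at 0 and tends to infinity. Also $G'(0)=(\hat c+2\hat d-\hat a-2\hat b)/6<0$. So $\tau^*$ exists, is unique, and $G'(\tau^*)>0$.

Choose $N_1\ge3$, independent of $w$, so that $r_1<1<r_{N-1}$ for $N\ge N_1$. By (\ref{linear}) we may also arrange that $N_1\in\mathcal W_A$ for small $w$. For $N\ge N_1$ the sequence $t_j$ first increases and then decreases, so $\rho_A>1/N$ forces $\rho_B<1/N$. Thus the scenario holds exactly when $N\in\mathcal W_A$.

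We have $\log t_j=NwL_0(j/N)+O(w+Nw^2)$. Hence $H_N=G(Nw)+O(w)$ for $Nw$ near $\tau^*$. So $H_N$ is negative at an integer $\tau^*/w-O(1)$ and positive at an integer $\tau^*/w+O(1)$. Theorem \ref{theowindow}(ii) finishes the proof. $\blacksquare$

The following result, proved in \ref{proofsharp}, shows that the value 3 in Theorem \ref{theowindow}(ii) is optimal and that the restriction to two players is necessary.
\begin{proposition}\label{propsharp}
Let $\kappa>1$.
\begin{itemize}
\item[(i)] Some two-player game of spread less than $\kappa$ has $2,4\in\mathcal W_A$ and $3\notin\mathcal W_A$.
\item[(ii)] For every $N\ge4$, some three-player game of spread less than $\kappa$ has $N-1,N+1\in\mathcal W_A$ and $N\notin\mathcal W_A$.
\end{itemize}
\end{proposition}

\section{Conclusions and outlook}
\label{secconc}
For a game with positive pay-offs, the quotient of integrals familiar from weak selection remains valid at every intensity of selection, with an exponentially small relative error, once its exponent is corrected by the recursion (\ref{defVk}). The approximation is accurate enough to control second differences in $N$. This is what allowed us to follow the scenario of a two-player game through its transitions.

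We have not computed $N_0(\kappa)$ or $\kappa_0$. We also do not know whether $N_0=3$ works for all two-player games with positive pay-offs. Our method does not reach this question, because the singularities of $U$ approach $[0,1]$ as the spread grows. It would also be natural to seek a version of Theorem \ref{theomain} for the fixation times studied in \cite{AntalScheuring}.

\appendix
\section{Proofs}
\label{appproofs}

\subsection{Proof of Lemma \ref{lemmaseries}}
\label{prooflemma}
Let $\mathcal S$ be the convex set of continuous functions $\varphi:[-1,1]\to\mathbb C$ with $|\varphi|\le2M$ and $|\Imag\varphi|\le1$. On $\mathcal S$ define
\[\mathcal F(\varphi)=\log\int_0^1e^{\int_0^y\varphi}\,dy-\log\int_{-1}^0e^{\int_0^y\varphi}\,dy\;.\]
Both integrals have real part at least $e^{-2M}\cos1$. So $\mathcal F$ is Lipschitz in the supremum norm, with a constant $K=K(M)\ge1$. As $\mathcal F$ maps each constant function to its value,
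\begin{equation}\label{lipschitz}
|\mathcal F(\varphi)|\le K\|\varphi\|\;,\qquad|\mathcal F(\varphi)-\varphi(0)|\le K\|\varphi-\varphi(0)\|\;.
\end{equation}
Notice that $F_h[V](x)=\mathcal F(\varphi)$ for $\varphi(\xi)=V(x+\xi h)$.

Fix $m$, and let $\varrho=\delta/(2m)$ and $h_0=\varrho/(16KM)$. Define
\[Z_0=U\;,\qquad Z_{j+1}=U+Z_j-F_h[Z_j]\;.\]
We claim that, for $0\le j\le m$, the function $Z_j$ is holomorphic for $x\in\Omega_{\delta-j\varrho}$, $|h|<h_0$, and that there
\begin{equation}\label{induction}
|Z_j-U|\le\frac\lambda{4M}\;,\qquad Z_j=W_j+O(h^{j+1})\;.
\end{equation}
The second assertion refers only to Taylor coefficients in $h$.

The claim is clear for $j=0$. If it holds for some $j<m$, then $|Z_j|\le2\lambda$ and $|\Imag Z_j|\le3/4$. For $x\in\Omega_{\delta-(j+1)\varrho}$, the disc of radius $\varrho$ about $x$ lies in $\Omega_{\delta-j\varrho}$. The Schwarz lemma gives
\[|Z_j(x+\xi h,h)-Z_j(x,h)|\le4\lambda h_0/\varrho\qquad(|\xi|\le1)\;.\]
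So $Z_{j+1}$ is defined and holomorphic, and (\ref{lipschitz}) yields $|Z_{j+1}-U|\le4K\lambda h_0/\varrho=\lambda/(4M)$. Next write $Z_j=W_{j+1}+h^{j+1}Z$. By (\ref{triangular}), $F_h[Z_j]=U+h^{j+1}Z+O(h^{j+2})$. Hence $Z_{j+1}=W_{j+1}+O(h^{j+2})$, which proves the claim.

Thus $V_0,\dots,V_m$ are Taylor coefficients of $Z_m$. By Cauchy's estimate,
\[|V_k|\le2\lambda h_0^{-k}\qquad\text{on }\Omega_{\delta/2},\quad0\le k\le m\;.\]
Let $h_1=h_0/(8M)$. For $|h|<h_1$ we get $|W_m-V_0|\le2\lambda/(7M)$ on $\Omega_{\delta/2}$, so that $|W_m|\le2\lambda$ and $|\Imag W_m|\le1$.

For $x\in[0,1]$, the function $h\mapsto F_h[W_m](x)-U(x,h)$ is therefore holomorphic in $|h|<h_1$. It is bounded by $3K\lambda$, by (\ref{lipschitz}), and it has a zero of order at least $m+1$ at 0. By the Schwarz lemma its modulus is at most $3K\lambda(|h|/h_1)^{m+1}$. Since $1/h_1=256KM^2m/\delta$, both assertions of the lemma hold with $C_1=768K^2M^2/\delta$. $\blacksquare$

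\subsection{Proof of Proposition \ref{propconvex}}
\label{proofconvex}
We shall see that $\Delta_N$ is close to a variance, so we first bound that variance from below.
\begin{lemma}\label{lemmavar}
Let $a,c,d\in[1/\kappa,\kappa]$, $b=1$ and $\nu>0$. Let $Y$ be a real continuous function on $[0,1]$ with $|Y|\le C_2$. Under the probability density proportional to $e^{\nu L+Y}$,
\[\Var(L)\ge C^{-1}\min(|\eps|^2,\nu^{-2})\;,\qquad C=C(\kappa,C_2)\;.\]
\end{lemma}
\textbf{Proof}
We may assume $\eps\ne0$. Let $\ell=g-f=\eps_1x+\eps_2(1-x)$. Then $L'$ has the sign of $\ell$, and $|\ell|/\kappa\le|L'|\le\kappa|\ell|$.

On any interval $S$, the maximum $\ell_S$ of $|\ell|$ is attained at an endpoint, and $|\ell|\ge\ell_S/2$ on the adjoining quarter of $S$. Taking $S=[0,1]$ shows that $T\equiv\nu\int_0^1|L'|\ge\nu|\eps|/(8\kappa)$.

Split $[0,1]$ into $\lceil T\rceil$ intervals $S$, each with
\[\nu\int_S|L'|=T/\lceil T\rceil\in[\min(T,1/2),1]\;.\]
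On each $S$, the conditional density is within a factor $e^{1+2C_2}$ of the uniform one. On a quarter of $S$, the function $L$ is monotone with $|L'|\ge\ell_S/(2\kappa)$. So the conditional variance of $L$ on $S$ is at least a constant times $(|S|\ell_S)^2$, and
\[|S|\ell_S\ge\kappa^{-1}\int_S|L'|\ge\frac{\min(T,1/2)}{\kappa\nu}\;.\]
Finally, the variance is at least the mean of the conditional variances. $\blacksquare$

\medskip
We turn to the proposition. All constants below depend only on $\kappa$. Let $p$ range over the real parameters with $a,c,d\in[1/\kappa,\kappa]$, and also over a small complex neighborhood of 0. The functions $U$ in (\ref{Utwo}) then satisfy the assumptions of Lemma \ref{lemmaseries} with common $\delta$ and $M$, and with $\lambda=O(|p|)$. By (\ref{defVk}), the $V_k$ are holomorphic in $p$ near 0. Put
\[Y(x,h)=\int_0^x(V_1+hV_2+h^2V_3)\,dy-\log\int_0^1e^{\int_0^yW_3(\xi h,h)\,d\xi}\,dy\;.\]
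By Lemma \ref{lemmaseries}, $Y$ is holomorphic in $h$ on a fixed disc about 0, where it is $O(|p|)$ uniformly in $x\in[0,1]$. For large real $\nu$, the function $Y_\nu=Y(\cdot,1/\nu)$ therefore satisfies $\partial_\nu Y_\nu=O(\nu^{-2})$ and $\partial_\nu^2Y_\nu=O(\nu^{-3})$. Define
\[\Lambda(\nu)=\log\int_0^1e^{\nu L+Y_\nu}\,dx\;.\]

With $m=3$ in (\ref{cells}), we have $e^{\Lambda(N)}=\langle I_j/I_0\rangle=\langle t_je^{E_j}\rangle$ and $E_j=O(N^{-3})$. For real $p$ it follows that $H_N=\Lambda(N)+O(N^{-3})$, and so
\begin{equation}\label{DeltaLambda}
\Delta_N=\int_{-1}^1(1-|y|)\,\Lambda''(N+y)\,dy+O(N^{-3})\;.
\end{equation}
Let a subscript $\nu$ denote averages with respect to the normalized weight $e^{\nu L+Y_\nu}$. Differentiation under the integral gives
\begin{equation}\label{Lambdapp}
\Lambda''(\nu)=\Var_\nu(L+\partial_\nu Y_\nu)+O(\nu^{-3})\;.
\end{equation}
Let $\eta_0>0$ be a small constant, fixed in the first case below, and let $\eta=\eta_0/(2\kappa^2)$.

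\textit{The case $N|\eps|<\eta$.} By assumption $|\sigma|\le2\kappa^2N|\eps|$, so $p$ lies in the complex polydisc
\[\mathcal D_N=\{|\sigma|<\eta_0,\ N|\eps_1|<\eta_0,\ N|\eps_2|<\eta_0\}\;.\]
On $\mathcal D_N$ we have $g_k-f_k=O(\eta_0/N)$, $L=O(|\eps|)=O(\eta_0/N)$ and $Y=O(\eta_0)$. Choose $\eta_0$ so small that all the $t_j$ for the sizes $N-1,N,N+1$, and all the weights $e^{\nu L+Y_\nu}$ with $|\nu-N|\le1$, are within $1/2$ of 1.

Then the logarithms and averages above are holomorphic on $\mathcal D_N$, and each average is bounded by three times the supremum of the function averaged. Hence (\ref{DeltaLambda}) and (\ref{Lambdapp}) hold throughout $\mathcal D_N$. Moreover, $\Cov_\nu(L,\partial_\nu Y_\nu)=O(N^{-3})$ there. So
\[X_N(p)\equiv\Delta_N-\int_{-1}^1(1-|y|)\Var_{N+y}(L)\,dy\]
is holomorphic and $O(N^{-3})$ on $\mathcal D_N$.

By (\ref{linear}) and $L=O(|\eps|)$, both $X_N$ and its differential vanish at $p=0$. The Schwarz lemma, applied on the complex line through 0 and our real point $p$, gives
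\[|X_N(p)|\le CN^{-3}\max(|\sigma|,N|\eps|)^2=O(|\eps|^2/N)\;.\]
By Lemma \ref{lemmavar}, $\Delta_N\ge|\eps|^2(C^{-1}-O(1/N))$. This is positive for $N$ larger than a constant.

\textit{The case $N|\eps|\ge\eta$.} Here we use only real $p$. By (\ref{Lambdapp}) and Lemma \ref{lemmavar}, for $|\nu-N|\le1$,
\[\Lambda''(\nu)\ge\tfrac12\Var_\nu(L)-\Var_\nu(\partial_\nu Y_\nu)-O(N^{-3})\ge C^{-1}N^{-2}-O(N^{-3})\;.\]
By (\ref{DeltaLambda}), $\Delta_N$ is again positive for $N$ larger than a constant. $\blacksquare$

\subsection{Proof of Proposition \ref{propsharp}}
\label{proofsharp}
(i) Take $b=c=1$ and $d=(3a+1)/(a+3)$, with $a>1$ close to 1. By (\ref{exact}) and (\ref{fitness}), the values of $1/\rho_A$ for $N=2,3,4$ are
\[2\;,\qquad1+\frac{(1+d)(a+3)}{2(a+1)}=3\;,\]
\[1+\frac{(1+2d)(2a+2d+5)}{3(2a+1)}=4-\frac{4(a-1)^3}{3(2a+1)(a+3)^2}<4\;.\]
A small increase of $d$ leaves the first value unchanged and makes the second larger than 3, while the third stays below 4. A still smaller decrease of $c$ then makes the first value smaller than 2.

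(ii) Consider the lists $\chi=(0,\frac12,1)$ and $\psi=(0,-1,1)$. By (\ref{sampling}), $\chi[j]=j/n$ and $\psi[j]=-2z_j/(n-1)$, with $z_j$ as in (\ref{moments}). For small $\tau$ and $y=(y_0,y_1,y_2)$, take the effective pay-offs
\[\alpha=(1,1,1)+\tau\psi+y_0\chi\;,\qquad\beta=(1+y_1)\alpha+y_2\chi\;.\]
As $\alpha[0]=1$, telescoping gives
\[t_j=\alpha[j]\prod_{k=1}^j\left(1+y_1+y_2\frac{\chi[k]}{\alpha[k]}\right).\]
At $y=0$ we have $\langle t_j\rangle=1$ for every population size, by (\ref{moments}). The derivatives of $\langle t_j\rangle$ at $y=0$ with respect to $y_0$, $y_1$ and $y_2$ are
\[\frac12\;,\qquad\frac n2+\tau\,\frac{n+2}{12}\;,\qquad\frac{n+2}6+\tau\,\frac{(n+2)(2n+1)}{30n}+O(\tau^2)\;.\]
For the last one we used
\[\frac1N\sum_{1\le k\le j\le n}\chi[k]\,(\psi[j]-\psi[k])=-\langle z_j\psi[j]\rangle=\frac{2\langle z_j^2\rangle}{n-1}\;.\]

As functions of the population size, the first two derivatives span the affine functions. For small $\tau\ne0$, the third has a nonzero second difference at the given size $N$. So the map from $y$ to the values of $\langle t_j\rangle$ at the sizes $N-1,N,N+1$ has an invertible differential at 0. Its image contains a neighborhood of $(1,1,1)$, even when $y$ is restricted to be arbitrarily small. We choose $y$ so that the middle value is above 1 and the other two are below 1. $\blacksquare$

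\end{document}
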